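# Occam's Razor versus the Birthday Paradox in Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore and Hutter showed that one algorithmically random training set lets the simplest consistent classifier learn all compressible problems at once. Their bound charges twice for the complexity of the target and once for that of the features. The classical Occam bound, for a fixed target, charges only once for the target. We show that their bound is attained, up to logarithmic terms, on every random training set. When the features carry no information about the training set, neither one nor two is the right coefficient. With a small proportion of training data, the best coefficient for the simplest consistent classifier is at least 1.88 and strictly below 2. Another algorithm achieves 1.83 on almost all training sets, so Occam's razor is not optimal. No deterministic algorithm achieves 1, whichever training set it uses.

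**Keywords.** Transductive learning; Kolmogorov complexity; Occam's razor; lower bounds.

## 1 Introduction

Occam's razor suggests classifying new data with the simplest function that fits the training data. Suppose a proportion $\theta$ of $n$ features $X$ is labelled by a target $f$, and put $\lambda=\log\frac1{1-\theta}$. If $f$ is fixed before the training set is drawn, then with high probability the number of errors $E$ satisfies $\lambda E\le K(f|X)+O(\log n)$, where $K$ is Kolmogorov complexity. This is the transductive form of the classical Occam bound [BEHW87, BL03, DEM04].

Lattimore and Hutter [LH11] reversed the quantifiers. They showed that any one Martin-Löf random training set satisfies
$$\lambda E\le 2K(f|X)+K(X)+O(\log n)\tag{1}$$
for all $X$ and $f$ simultaneously. The factor 2 appears because their proof describes both the target and the learner's hypothesis. We ask whether it is needed.

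Two lines of later work are close to this question.

1. Epstein [Eps22], building on [EL11], bounds the complexity of the simplest consistent classifier, but not its errors.
2. Manoj and Srebro [MS23] find the asymptotic error of the shortest interpolating program under random label noise. Their source is fixed before the sample is drawn.

We know of no earlier improvement of (1), and of no matching lower bound. Our results are as follows.

1. Inequality (1) is attained on every random training set, at every loss up to $1/2$ (Theorem 5).
2. Suppose the training set is random given $X$, so that the term $K(X)$ can be dropped. Then the coefficient 2 can be lowered (Theorem 9), but for small $\theta$ not below 1.88 (Theorem 8).
3. For small $\theta$, a different algorithm has coefficient 1.83 on almost all training sets (Theorem 10).
4. For every $\theta$, no algorithm and training set have coefficient 1 (Theorem 12).

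After fixing notation (Section 2) we build the birthday construction that attains (1) (Section 3). We then treat features that are independent of the training set (Section 4) and algorithms other than Occam's razor (Section 5).

## 2 Preliminaries

**Strings and complexity.** Let $\mathcal B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. For a string $f$, we write $|f|$ for its number of ones and $f_S$ for its restriction to $S$. Thus $|f\oplus g|$ is Hamming distance. We write $\log$ for the binary logarithm and $H$ for entropy.

All statements are asymptotic as $n\to\infty$. The relations $\le^+$ and $=^+$ hold up to an additive $O(\log n)$, and $a\ll b$ means $a/b\to0$. We use prefix complexity $K$ and two standard facts about objects of polynomial size [LV08].

1. *Symmetry of information:* $K(x,y)=^+K(x)+K(y|x)$.
2. *Coding:* $K(x|z)\le^+-\log P(x)$ if the distribution $P$ is computable from $z$ and $O(\log n)$ further bits.

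**Classification.** The features are a list $X$ of $n$ distinct strings of a common length at most $n$. A problem is a string $f\in\mathcal B^n$ and a training set is a set $S\subseteq[n]$. We put $\theta=|S|/n$ and assume that $\theta$ tends to a limit in $(0,1)$, on which implied constants may depend. "Small $\theta$" means that this limit is below some absolute constant.

**Definition 1 (Algorithms and errors).** An algorithm $A$ is any function that maps $(X,S,f_S)$ to a labelling of the remaining features. Its number of errors is $E_A(f,S)$, so its loss is $E_A(f,S)/((1-\theta)n)$. The algorithm $A^*$ outputs a simplest $\tilde f$ with $\tilde f_S=f_S$.

In [LH11] simplicity is measured by the a priori complexity $KM(f;X)$, which satisfies $KM(f;X)=^+K(f|X)$. We use only that $K(\tilde f|X)\le^+K(g|X)$ for every consistent $g$. Our results therefore hold for either measure, every reference machine and every way of breaking ties.

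**Definition 2 (Random training set).** The set $S$ is *random* if $K(S)=^+\log\binom n{\theta n}$. Its *deficiency* given $X$ is
$$\delta=\log\binom n{\theta n}-K(S|X).$$
It is *random given $X$* if $\delta=^+0$.

Prefixes of a sequence that is Martin-Löf random for a computable Bernoulli measure are random in this sense. A random $S$ has $\delta\le^+K(X)$. For each $X$, all but a fraction $n^{-2}$ of the sets of size $\theta n$ are random given $X$.

Define
$$\Phi(d)=\log\binom n{\theta n}-\log\binom{n-d}{\theta n}=\sum_{i=0}^{d-1}\log\frac{n-i}{(1-\theta)n-i}.$$
Then $\Phi(d)\ge\lambda d$, and $\Phi(d)\sim\lambda d$ when $d\ll n$. The argument of [LH11] gives the following.

**Proposition 3 (Lattimore and Hutter).** For all $X$, $f$ and $S$,
$$\Phi(E_{A^*}(f,S))\le^+2K(f|X)+\delta .$$

*Proof.* Describe $f$ and $\tilde f$, and then describe $S$ as a subset of the positions where they agree. ∎

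This implies (1). Their second theorem drops $K(X)$. Following its proof sketch, we read it as the case where $S$ is random given $X$.

We also need a standard covering argument. Versions of it appear in [EL11, Eps22, MS23].

**Lemma 4 (Simple members).** Let $P$ be a distribution on objects of polynomial size and $\mathcal W$ a family of $2^{n^{O(1)}}$ events. Suppose both are computable from $z$ and $O(\log n)$ bits. Then every $W\in\mathcal W$ with $P(W)>0$ has a member $x$ with $K(x|z)\le^+-\log P(W)$.

*Proof.* Let $t=\lceil-\log P(W)\rceil$, which we may assume is polynomial in $n$. By a union bound, some list of $n^{O(1)}2^t$ samples from $P$ meets every event in $\mathcal W$ of probability at least $2^{-t}$. Find the first such list by search and give an index into it. All our probabilities are algebraic numbers, so the search is effective. ∎

## 3 The bound is attained

**Theorem 5.** Let $S$ be any random training set. Let $d\le(1-\theta)n/2$ and $\log n\ll k\le\theta d/2$. Then there are $X$ and $f$ with
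$$K(f|X)=^+k,\qquad K(X)=^+\Phi(d)-2k,\qquad E_{A^*}(f,S)=^+d .$$

We make three remarks first.

1. Taking $d\ll n$ gives equality in (1) to leading order. The coefficient of $K(X)$ cannot be lowered, and while it is 1 the coefficient 2 cannot be lowered either.
2. It is easy to find two simple functions that agree on $S$ and are far apart. For $\log n\ll k\ll n$, Lemma 4 gives two disjoint sets of about $k/\lambda$ test points, each of complexity at most $(1+o(1))k$. Their indicators are at distance about $2k/\lambda$. But $A^*$ prefers the zero function to both.
3. The difficulty is therefore to rule out every simpler explanation of the labels. We do this by finding a birthday collision between two random lists of functions.

**Definition 6 (Collision).** Fix integers $N\le n$ and $m,w,a,d$. Let $f,g$ be uniform among the strings in $\mathcal B^N$ with $w$ ones, and let $R$ be a uniform $m$-subset of $[N]$, all independent. The triple $(f,g,R)$ is a *collision* if
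$$|f\oplus g|=d,\qquad f_R=g_R,\qquad |g_R|=a .$$
Write $2^{-T}$ for the probability of a collision, assumed positive, and put $Y=\log\binom ma$.

**Lemma 7.** Suppose that $\Pr(|f\oplus g|=d)\ge n^{-O(1)}$, and that $a/w$ and $(m-a)/(N-w)$ are bounded away from zero. Let $k$ be an integer with $\log n\ll k\le\min\{T/2,Y\}$, and let $c$ be a constant. Let $R$ be an $m$-subset with $K(R|z)\ge^+\log\binom Nm$.

Then there are a string $j$ of length $\le^+T-2k$ and a collision $(f,g,R)$ such that:

1. $K(f|z,j)\le^+k$;
2. every $h\in\mathcal B^N$ with $h_R=g_R$ and $K(h|z,j)\le K(g|z,j)+c\log n$ has $|h\oplus g|\le^+0$.

*Proof.* Enlarge $c$ so that both ratios are at least $1/c$. Let $\ell=\lceil C\log n\rceil$ for a large constant $C$. Constants written $O(\cdot)$ in this proof do not depend on $C$.

Put $M=\lceil2^{T-2k+4\ell}\rceil$. For each $j\in[M]$ draw a list $F_j$ of $2^k$ strings and a list $G_j$ of $2^{k-3\ell}$ strings. All entries are independent and uniform with $w$ ones.

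Let $2^{-J}=\Pr(|g_R|=a)$. By symmetry, given $g$ and $R$ with $|g_R|=a$, a uniform $f$ completes a collision with probability $2^{J-T}$. The same holds with $f$ and $g$ exchanged. Also $T\ge2J$, since a collision needs $|f_R|=|g_R|=a$.

*Most sets have a collision.* Fix $R$, and count the collisions with $(f,g)\in F_j\times G_j$ over all $j$. The mean is at least $2^\ell$. Two pairs are independent unless they share an entry, in which case both collide with probability $2^{J-2T}$. By Chebyshev's inequality, the count is zero with probability at most
$$2^{-\ell}+\frac{2^J}{M2^k}+\frac{2^J}{M2^{k-3\ell}}\le3\cdot2^{-\ell},$$
where we used $T-k\ge T/2\ge J$. So with probability at least $1/2$, all but a fraction $6\cdot2^{-\ell}$ of the sets $R$ have a collision. This step is the mutual covering argument of [EM81].

*Few collisions have another explanation.* We use the following Chernoff bound. A sum of independent variables in $[0,b]$ exceeds twice its mean plus $bn^2$ with probability at most $e^{-n^2}$. As $T\le3n$, we may apply it to all $j$ and all $h\in\mathcal B^N$ at once.

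Call $g$ *far* from $h$ if $|g\oplus h|>3c\ell$. For such $g$ put
$$\phi_h(g)=\Pr_R\big(h_R=g_R\ \big|\ |g_R|=a\big),$$
and otherwise put $\phi_h(g)=0$. Under this conditioning, $R$ consists of a uniform $a$-subset of the ones of $g$ and a uniform $(m-a)$-subset of its zeros. Hence $\phi_h(g)\le(1-1/c)^{3c\ell}\le2^{-3\ell}$.

For uniform $g$ the mean of $\phi_h(g)$ is at most $2^{-Y}\le2^{-k}$, because $g_R$ is then uniform among $2^Y$ strings. The Chernoff bound gives
$$\sum_{g\in G_j}\phi_h(g)\le n^{O(1)}2^{-3\ell}.$$

Now fix the lists $G_j$ and consider
$$Z_j(h)=\sum_{f\in F_j}\ \sum_{g\in G_j\text{ far from }h}\Pr_R\big((f,g,R)\text{ is a collision and }h_R=g_R\big).$$
All pairs at distance $d$ collide with the same probability, which is at most $n^{O(1)}2^{-T}$. So each $f$ contributes at most $n^{O(1)}2^{k-3\ell-T}$. Its mean contribution is $2^{-T}\sum_{g\in G_j}\phi_h(g)$. A second Chernoff bound gives
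$$Z_j(h)\le n^{O(1)}2^{k-3\ell-T}\quad\text{for all }j,h.\tag{2}$$

*Random sets are not exceptional.* Take the first lists that satisfy (2) and give a collision for all but a fraction $6\cdot2^{-\ell}$ of the sets. They have complexity $O(\log n)$. Thus $K(f|z,j)\le k+O(\log n)$ on $F_j$, and $K(g|z,j)+c\log n\le k'$ on $G_j$ for some integer $k'=k-3\ell+O(\log n)$.

Call $R$ exceptional in either of two cases:

- it has no collision;
- it has a collision in some $F_j\times G_j$ whose $g$ is far from an $h$ with $h_R=g_R$ and $K(h|z,j)\le k'$.

By (2), the exceptional sets form a fraction at most
$$6\cdot2^{-\ell}+M\,2^{k'}n^{O(1)}2^{k-3\ell-T}\le n^{O(1)}2^{-\ell}.$$
They can be enumerated from $z$ and $O(\log n)$ bits, so each has $K(R|z)\le\log\binom Nm-\ell+O(\log n)$. For large $C$ the given $R$ is not exceptional, and any of its collisions proves the lemma. ∎

*Proof of Theorem 5.* We may assume that $d$ is even. Put
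$$N=2d,\qquad w=d,\qquad a=\Big\lfloor\frac{\theta nd}{2(n-d)}\Big\rfloor,\qquad m=2a .$$

*Choosing a window.* A uniform $N$-subset $U$ of $[n]$ has $|U\cap S|=m$ with probability
$$2^{-u}=\binom Nm\binom{n-N}{\theta n-m}\Big/\binom n{\theta n}.$$
Choose such a $U$ by Lemma 4, identify it with $[N]$, and let $R=U\cap S$. The set $S$ is described by $U$, $R$ and $S\setminus U$. Since $S$ is random,
$$K(U)\le^+u,\qquad K(R|U)\ge^+\log\binom Nm.\tag{3}$$

*The total cost.* Draw $U$ uniformly, and then two uniform $d$-subsets $f,g$ of $U$. The probability that $|U\cap S|=m$ and $(f,g,U\cap S)$ is a collision is $2^{-u-T}$. We compute it again in three stages.

1. The symmetric difference $D$ of $f$ and $g$ has size $d$ with probability at least $1/(d+1)$.
2. Given this, $D$ is uniform, and it avoids $S$ with probability $2^{-\Phi(d)}$.
3. Given $D$, the sets $f\cap g$ and $U\setminus(f\cup g)$ are uniform disjoint subsets of $[n]\setminus D$ of size $d/2$. Each must contain exactly $a$ points of $S$. As $a$ is within 1 of the mean, Stirling's formula gives probability $n^{-O(1)}$.

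Hence $u+T=^+\Phi(d)$.

*The problem.* We have $T\ge Y\ge^+\theta d\ge2k$. So Lemma 7 applies with $z=U$, after lowering $k$ by $O(\log n)$ if necessary. Extend the resulting $f$ and $g$ by zeros outside $U$.

Let the $i$th feature be $i$ in binary followed by a constant number of extra bits. Use the extra bits of all features together to record $U$ and $j$. Then $X$ and $(U,j)$ determine each other given $O(\log n)$ bits, so
$$K(f|X)\le^+k,\qquad K(X)\le^+u+T-2k=^+\Phi(d)-2k .$$

Since $g$ is consistent with the training data, $K(\tilde f_U|U,j)\le^+K(g_U|U,j)$. The constant here does not depend on the lists, and we take it as $c$ in Lemma 7. Thus $\tilde f_U$ is within $O(\log n)$ of $g_U$, and $E_{A^*}(f,S)\ge^+d$.

The increments of $\Phi$ are at least $\lambda$, and up to $d$ they are at most $\lambda+1$. Proposition 3 therefore forces equality in all three estimates. ∎

## 4 Features independent of the training set

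The features in Theorem 5 point to a region with few training points. If $S$ is random given $X$, both colliding functions have to carry this information themselves. The next theorem shows that the cost is small.

**Theorem 8.** Let $\theta$ be small, let $S$ be random given $X$, and let $\log n\ll k\ll n$. For large $n$ there is an $f$ with
$$K(f|X)\le k,\qquad\lambda E_{A^*}(f,S)\ge1.88\,k .$$

The construction uses a shared description and two private ones, as in the multiple description scheme of Zhang and Berger [ZB87].

*Proof.* All complexities are conditional on $X$. Let $N$ be the largest multiple of 100 with $0.0957\lambda N\le k$, and put
$$w=N/10,\qquad d=0.18N,\qquad m=\lfloor0.9\theta N\rfloor,\qquad a=\lfloor m/48\rfloor .$$
Distance $d$ corresponds to $N/100$ common ones, which is the mean, so it has probability $n^{-O(1)}$. Thus
$$T=^+\log\binom Nm-\log\binom{0.01N}a-\log\binom{0.81N}{m-a}.$$

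Choose $U$ and $R$ as in (3). As $N\ll n$, we have $2^{-u}=\binom Nm\theta^m(1-\theta)^{N-m}2^{o(N)}$. Letting $n\to\infty$ and then $\theta\to0$, Stirling's formula gives
$$\begin{aligned}
\frac u{\lambda N}&\to0.1+0.9\ln0.9&&=0.00517\ldots\\
\frac T{2\lambda N}&\to0.45\Big(\frac1{48}\ln\frac{100}{48}+\frac{47}{48}\ln\frac{4700}{48\cdot81}\Big)&&=0.09045\ldots\\
\frac Y{\lambda N}&\to0.9\Big(\frac1{48}\ln48+\frac{47}{48}\ln\frac{48}{47}\Big)&&=0.09113\ldots
\end{aligned}$$
For small $\theta$, then, $T/2<Y$ and $u+T/2\le0.09565\lambda N$. Apply Lemma 7 with $z=(X,U)$ and with $\lfloor T/2\rfloor$ in place of $k$. It gives a string $j$ of length $O(\log n)$ and strings $f_U,g_U$.

Next we force every simple consistent function to reveal $U$ and $j$. The greedy code in $\mathcal B^n$ of minimum distance $n/4$ has at least $2^{n/10}$ words. Let $e$ be the word indexed by the first shortest program for $(U,j)$, which has length $O(N)\ll n$. Extend $f_U$ and $g_U$ by $e$ outside $U$. Then
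$$K(f)\le^+u+T/2,\qquad K(g)\le^+K(U,j)+K(g_U|U,j).$$
In particular $K(f)\le k$.

By Proposition 3, $\tilde f$ is within $O(N)$ of $f$, and hence within $o(n)$ of $e$. So $\tilde f$ determines $(U,j)$. By symmetry of information and the minimality of $\tilde f$,
$$K(\tilde f_U|U,j)\le^+K(\tilde f)-K(U,j)\le^+K(g)-K(U,j)\le^+K(g_U|U,j).$$
Again the constant does not depend on the lists. Lemma 7 gives $E_{A^*}(f,S)\ge^+0.18N$, and $0.18/0.0957>1.88$. ∎

One might expect better constructions to push 1.88 towards 2. They cannot.

**Theorem 9.** There is an absolute constant $\varepsilon>0$ such that for all $X$, $f$ and $S$,
$$\lambda E_{A^*}(f,S)\le^+(2-\varepsilon)K(f|X)+\tfrac43\delta .$$

By Remark 2 of Section 3, a proof must use more than $K(\tilde f|X)\le^+K(f|X)$. The idea is as follows. Near equality in Proposition 3 makes $f$ and $\tilde f$ nearly independent. If $\delta$ is small, their training labels are then easy to predict, and this yields a consistent function simpler than $\tilde f$.

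To remove the dependence that remains, we reveal a few of their common bits. This device is related to the wringing method of Dueck and Ahlswede [Due81, Ahl82].

*Proof.* All complexities are conditional on $X$. Let $D$ be the set where $f$ and $\tilde f$ differ, and let $d=|D|$. By Lemma 13 in the appendix, we can rename the two functions $g,h$ in some order and find a set $G\ni g$ with
$$K(G|h)\le^+0,\qquad K(G)+\log|G|\le^+K(g).$$
Let $\mu$ be the constant of Lemma 14 and put $\alpha=\frac13-\mu$. Define
$$\sigma(z)=\frac{z(1-z)}5,\qquad\nu(z)=\frac{z^2}{z^2+(1-z)^2},\qquad\kappa(z)=(1-\sigma(z))^{-\alpha}\nu(z)^{-\mu}.\tag{4}$$

*Revealing bits.* Let $\omega\in\{0,1,*\}^n$, where $*$ marks a position that is not revealed. Among the members of $G$ that agree with the bits revealed before position $i$, let $z_i(c)$ be the fraction whose $i$th bit is $c$. If there are no such members, let $z_i(c)=1/2$.

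Put $\sigma_i=\sigma(z_i(0))=\sigma(z_i(1))$ and $z_i=z_i(h_i)$. Define $r_i$ by
$$(1-r_i)^{4/3}=(1-\theta)^{\mu/4}(1-\theta\sigma_i)^\alpha.\tag{5}$$
We generate $\omega$ from left to right in three ways, always writing $*$ with the remaining probability.

- $P_0$ writes $c$ with probability $r_iz_i(c)$. It is computable from $G$.
- $P_h$ writes $h_i$ with probability $r_i$. It is computable from $G$ and $h$.
- $Q$ reveals nothing on $D$. Elsewhere it writes $h_i$ with probability $r_iz_i^{-1/2}/(1+r_iv_i)$, where $v_i=z_i^{-1/2}-1$.

Under $Q$ the revealed bits agree with $g$, so $z_i>0$ off $D$. All expectations below are under $Q$. Put
$$\Delta=\mathbb E\log\frac{Q(\omega)}{P_h(\omega)},\qquad\Lambda=\mathbb E\sum_{i:\,\omega_i\ne*}\log\frac1{z_i}.$$
Multiplying out the definitions gives $\mathbb E\log(Q/P_0)=\Delta+\Lambda$ and
$$\Delta-\tfrac12\Lambda=-\mathbb E\Big[\sum_{i\in D}\log(1-r_i)+\sum_{i\notin D}\log(1+r_iv_i)\Big].\tag{6}$$

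*Four descriptions.* For a distribution $P$ and a function $F\ge0$, Jensen's inequality gives
$$-\log\sum_\omega P(\omega)F(\omega)\le\mathbb E\log(Q/P)-\mathbb E\log F .$$
We use this in each of the following steps. By a *set with tilts $t_i$* we mean a random set that contains each $i$ independently with probability $\theta t_i/(1-\theta+\theta t_i)$. It equals $S$ with probability
$$2^{-nH(\theta)}\prod_{i\in S}t_i\Big/\prod_i(1-\theta+\theta t_i).$$

First, given $h$, draw $\omega$ from $P_h$ and then a uniform member of $G$ that agrees with it. Coding gives $K(g|h)\le^+\Delta+\log|G|-\Lambda$, so
$$K(f,\tilde f)\le^+K(f)+K(\tilde f)-K(G)+\Delta-\Lambda.\tag{7}$$

Second, given both functions, draw $\omega$ from $Q$ and then a set with tilts $0$ on $D$ and $\kappa(z_i)$ elsewhere. Since $K(S)=^+nH(\theta)-\delta$,
$$\lambda d-\delta\le^+K(f,\tilde f)+\mathbb E\Big[\sum_{i\notin D}\log(1-\theta+\theta\kappa(z_i))-\sum_{i\in S}\log\kappa(z_i)\Big].\tag{8}$$

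Third, given $G$, draw $\omega$ from $P_0$ and then a set with tilts $1-\sigma_i$. This gives
$$-\delta\le^+K(G)+\Delta+\Lambda+\mathbb E\Big[\sum_i\log(1-\theta\sigma_i)-\sum_{i\in S}\log(1-\sigma_i)\Big].\tag{9}$$

Fourth, given $G$, draw $\omega$ from $P_0$ and then a string whose bits are independently $c$ with probability $\nu(z_i(c))$. Apply Lemma 4 to the event that this string fits the training data. Since $\tilde f$ is a simplest such string,
$$K(\tilde f)\le^+K(G)+\Delta+\Lambda-\mathbb E\sum_{i\in S}\log\nu(z_i).\tag{10}$$

*Adding them.* Add (7), (8), $\alpha$ times (9) and $\mu$ times (10). The sums over $S$ cancel by (4). The coefficient of $K(G)$ is $-\frac23$, so that term can be dropped. The terms in $\Delta$ and $\Lambda$ are $\frac43$ times (6). By (5), each $i\in D$ contributes exactly $\mu\lambda/4$. We obtain
$$\Big(1-\frac\mu4\Big)\lambda d\le^+K(f)+(1-\mu)K(\tilde f)+(1+\alpha)\delta+\mathbb E\sum_{i\notin D}\log\frac{(1-\theta+\theta\kappa(z_i))(1-\theta\sigma_i)^\alpha}{(1+r_iv_i)^{4/3}} .$$

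Since $\kappa\ge1$ and $(1-\theta\sigma_i)^\alpha\le1-\alpha\theta\sigma_i$, each numerator is at most $1+\theta(\kappa(z_i)-1-\alpha\sigma_i)$. The weighted AM–GM inequality applied to (5) gives $\frac43r_i\ge\theta(\mu/4+\alpha\sigma_i)$. So each denominator is at least $1+\theta(\mu/4+\alpha\sigma_i)v_i$.

By Lemma 14, no term of the sum is positive. Dividing by $1-\mu/4$ proves the theorem with $\varepsilon=\mu/2$. ∎

## 5 Other algorithms

**Beating Occam's razor.** Let $A^\dagger$ output a string $h\in\mathcal B^n$ that minimises
$$\max_{g:\,g_S=f_S}\big[\lambda|g\oplus h|-1.83K(g|X)\big].$$
It looks for a centre of the simple consistent functions, and this centre need not be simple itself.

**Theorem 10.** Let $\theta$ be small. For every $X$, all but a fraction $n^{-2}$ of the training sets of size $\theta n$ satisfy
$$\lambda E_{A^\dagger}(f,S)\le^+1.83K(f|X)\quad\text{for all }f .$$

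Almost all training sets therefore satisfy both Theorem 8 and Theorem 10. On them, $A^*$ has a strictly worse leading constant than $A^\dagger$.

The proof needs a bound on Bayes error in terms of information. Haussler, Kearns and Schapire [HKS94] gave such bounds when the target is independent of the sample. Here the dependence is arbitrary. In the next lemma and the proof of Theorem 10, entropy is in nats.

**Lemma 11.** Let $(S,f)$ have any joint distribution with $|S|=m=\theta n$ and $H(S)\ge^+\ln\binom nm$. Let
$$\mathcal R=\mathbb E\sum_i\min_c\Pr(f_i=c\mid S,f_S).$$
Then $0.548\,\theta\mathcal R\le^+H(f)$.

*Proof.* List $S$ in a uniformly random order $i_1,\dots,i_m$, with labels $y_1,\dots,y_m$. Let $Z_t$ consist of the first $t$ points and their labels. For $0\le t<m$ put
$$c_t=I(f;i_{t+1},y_{t+1}|Z_t),\qquad\eta_t=H(y_{t+1}|Z_t,i_{t+1}),\qquad\delta_t=\ln(n-t)-H(i_{t+1}|Z_t).$$
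The chain rule gives $\sum_tc_t\le H(f)$.

*Labels must pay for predicting the later points.* We claim that for $0\le t\le m$,
$$\sum_{s<t}\delta_s+(m-t)\delta_t\le^+\sum_{s<t}\eta_s,\tag{11}$$
where the second term is absent for $t=m$.

Condition on $Z_t$, and let $p$ be the distribution of $i_{t+1}$. By exchangeability, $i$ is one of the remaining training points with probability $(m-t)p(i)$. Bound the entropy of the remaining set by the sum of the entropies of these $n-t$ indicators. This sum equals $(n-t)H(\bar p)$, where $\bar p=\frac{m-t}{n-t}$, minus the sum of their divergences from Bernoulli$(\bar p)$.

The divergence of Bernoulli$(x)$ from Bernoulli$(\bar p)$ is at least $x\ln(x/\bar p)-x+\bar p$. Summing, adding $\ln(m-t)!$ for the order, and averaging over $Z_t$, we get
$$H(i_{t+1},\dots,i_m|Z_t)\le^+\sum_{s=t}^{m-1}\ln(n-s)-(m-t)\delta_t .$$
Also $H(Z_t)=\sum_{s<t}(\ln(n-s)-\delta_s+\eta_s)$. These two entropies add up to at least $H(i_1,\dots,i_m)\ge^+\sum_{s<m}\ln(n-s)$. This proves (11).

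*One step.* We claim that for $\alpha,\beta\in(0,1]$,
$$c_t-\alpha\eta_t+\beta\delta_t\ge\gamma(\alpha,\beta)\frac{\mathcal R}n,\qquad\text{where }\gamma(\alpha,\beta)=2\beta\big(1-2^{-(1-\alpha)/\beta}\big).\tag{12}$$

Let $z_i(c)=\Pr(f_i=c|Z_t)$, and let $\|z_i\|$ be the $\ell_{1/\alpha}$ norm of $(z_i(0),z_i(1))$. After the next example $(i,y)$, the posterior is supported on $\{f_i=y\}$. Hence $c_t\ge-\mathbb E\ln z_i(y)$. Apply Gibbs' inequality first to $y$ and then to $i$. The left side of (12) is at least
$$-\beta\,\mathbb E\ln\operatorname{avg}_i\|z_i\|^{1/\beta}\ \ge\ \beta\,\mathbb E\operatorname{avg}_i\big(1-\|z_i\|^{1/\beta}\big),$$
where the average is over the $n-t$ unseen points.

The quantity $\beta(1-\|z_i\|^{1/\beta})$ is concave in $q_i=\min_cz_i(c)$. It is $0$ at $q_i=0$ and $\gamma/2$ at $q_i=1/2$, so it is at least $\gamma q_i$. Seen points have $q_i=0$. Finally $\mathbb E\sum_iq_i\ge\mathcal R$, because further data cannot increase the Bayes error. This proves (12).

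*Summing.* Add the inequalities (11), with weight $\frac1{4m}$ for each $t<m$ and weight $\frac14$ for $t=m$. This gives $\sum_t\beta_t\delta_t\le^+\sum_t\alpha_t\eta_t$, where
$$\alpha_t=\frac14+\frac{m-1-t}{4m},\qquad\beta_t=\alpha_t+\frac{m-t}{4m}.$$
By (12),
$$H(f)\ge^+\theta\mathcal R\cdot\frac1m\sum_t\gamma(\alpha_t,\beta_t).$$
The average tends to $\int_0^1\gamma\big(\frac{1+x}4,\frac{1+2x}4\big)\,dx$.

The function $\gamma$ is the perspective of a concave function. So the integrand is concave, and the trapezoid rule gives a lower bound. At $x=0,\frac14,\frac12,\frac34,1$ the integrand is at least
$$0.4375,\quad0.5395,\quad0.5795,\quad0.5801,\quad0.5550 .$$
The integral therefore exceeds $0.5488$. ∎

*Proof of Theorem 10.* Put $k(f)=K(f|X)\ln2$, so that $\sum_fe^{-k(f)}\le1$. Define
$$V(S)=\max_y\ \min_{\bar h\in[0,1]^n}\ \max_{f:\,f_S=y}\big[0.548\,\theta\|f-\bar h\|_1-k(f)\big].$$
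The bracket is affine in $\bar h$. By the minimax theorem, for each $S$ there is a distribution on functions with common labels $y$ such that
$$V(S)=0.548\,\theta\sum_i\min_c\Pr(f_i=c)-\mathbb Ek(f).$$

Draw $S$ uniformly from the $\lceil n^{-2}\binom n{\theta n}\rceil$ sets with largest $V$, and then draw $f$ from its distribution. Since $\mathbb Ek(f)\ge H(f)$, Lemma 11 gives $\mathbb EV(S)\le^+0$. So $V(S)\le^+0$ outside a fraction $n^{-2}$ of the sets.

Fix such an $S$, any labels, and an optimal $\bar h$ for them. Round $\bar h$ to independent bits $h_i$ with means $\bar h_i$. With $\xi=\sqrt\theta$, every $f$ satisfies
$$\mathbb E\exp\big(\xi|f\oplus h|-(e^\xi-1)\|f-\bar h\|_1\big)\le1 .$$
Summing with weights $e^{-k(f)}$ shows that some $h$ satisfies
$$\xi|f\oplus h|\le(e^\xi-1)\|f-\bar h\|_1+k(f)\quad\text{for all }f.$$
As $\lambda\ln2=\theta+O(\theta^2)$, every consistent $f$ has
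$$\lambda|f\oplus h|\le^+\big(1/0.548+O(\sqrt\theta)\big)K(f|X).$$
For small $\theta$ the coefficient is below 1.83. The output of $A^\dagger$ does at least as well as $h$ on the objective that defines it. ∎

**No algorithm attains the classical bound.** It remains possible that a still better algorithm, perhaps with a designed training set, has coefficient 1. The last theorem rules this out.

**Theorem 12.** For every limiting value of $\theta$ there is an $\varepsilon'>0$ with the following property. Let $A$ be any algorithm, $X$ any features and $S$ any training set of size $\theta n$. If $\log n\ll k\ll n$, then for large $n$ there is an $f$ with
$$K(f|X)\le k,\qquad\lambda E_A(f,S)\ge K(f|X)+\varepsilon'k .$$
Moreover, $\varepsilon'$ stays bounded away from zero as $\theta\to0$.

The proof builds a prior on a short block in which the weight of one function is used twice. When the block has no training points, this function is an outlier on which the learner errs. When it has many, this function supplies the labels.

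*Proof.* *One block.* Let $\beta=2^\lambda=1/(1-\theta)$. Fix a rational $p$ strictly between the limit of $\theta/(1+\theta)$ and $1/2$. Put
$$c_0=1-p+p\beta,\qquad c_1=p+(1-p)\beta,\qquad\xi=(1-2p)(c_0/\beta)^{b-1}.$$
Since $c_0/\beta>1-p$, also in the limit, we can fix a block length $b$ with $\xi>(1-p)^b$ in the limit.

Let $\pi$ be the Bernoulli$(p)$ measure on $\mathcal B^b$ with an extra mass $\xi$ at $1^b$. For $R\subseteq[b]$ and $h\in\mathcal B^b$ define
$$W(R,h)=\sum_{f:\,f_R=h_R}\pi(f)\beta^{|f\oplus h|},\qquad v(R)=\max_y\min_{h:\,h_R=y}W(R,h).$$
Let $R$ contain each point independently with probability $\theta$. Then $f_R=0$ with probability $\beta^{-|f|}$, so $\mathbb EW(R,0)=1+\xi$.

If $h_R=0$ and $|h|=j$, then
$$W(R,h)=(1-p)^{|R|}c_0^{\,b-|R|-j}c_1^{\,j}+[\![R=\emptyset]\!]\,\xi\beta^{b-j}.$$
For $R\ne\emptyset$ this increases with $j$, since $c_1-c_0=(1-2p)(\beta-1)>0$. For $R=\emptyset$ it is convex in $j$, and the choice of $\xi$ makes its values at $j=0$ and $j=1$ equal. In both cases $v(R)\ge W(R,0)$.

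Taking all labels equal to 1 shows that $v(R)\ge\xi$ as well. Hence
$$Z:=\frac{\mathbb Ev(R)}{1+\xi}\ge1+\frac{\mathbb E\max\{0,\xi-W(R,0)\}}{1+\xi}>1,\tag{13}$$
where the strict inequality comes from $R=[b]$ and persists in the limit. From now on divide $\pi$, $W$ and $v$ by $1+\xi$, so that $\pi$ is a probability distribution and $\mathbb Ev(R)=Z$.

*Many blocks.* Let $L=\lfloor k/(\lambda b)\rfloor$, and take independent copies $R_1,\dots,R_L$ of $R$. Their type is the multiset they form, and there are $n^{O(1)}$ types. So some type, of probability $q$, has
$$q\prod_lv(R_l)\ge Z^Ln^{-O(1)}.$$

Let $U$ be a uniform list of $bL$ distinct points of $[n]$, cut into $L$ blocks. The traces of $S$ on the blocks have this type with probability $q\,2^{O(L^2/n)}$. By Lemma 4, some such $U$ has $K(U)\le-\log q+o(L)$.

Label the training points of each block by the maximiser in $v(R_l)$, and all other training points by 0. Let $h$ consist of these labels and the predictions of $A$ on them. Draw $f$ from $\pi$ independently on each block, with zeros elsewhere. Then
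$$\mathbb E\big[[\![f_S=h_S]\!]\,\beta^{|f_U\oplus h_U|}\big]\ge\prod_lv(R_l).$$
So for some $d\le bL$, the event that $f_S=h_S$ and $|f_U\oplus h_U|=d$ has probability at least $\beta^{-d}\prod_lv(R_l)/(n+1)$. By Lemma 4 with $z=U$, it contains an $f$ with
$$K(f)\le\lambda d-L\log Z+o(L).$$
Since $\lambda d\le k$ and $E_A(f,S)\ge d$, the claim holds with $\varepsilon'$ equal to half the limit of $\log Z/(\lambda b)$.

*Small $\theta$.* Take $p=1/4$ and $b\sim1/\theta$. As $\theta\to0$ we have $\lambda b\to\log e$ and $\xi\to e^{-3/4}/2>0.236$. The event $|R|=6$ has probability tending to $e^{-1}/720$. On it, before normalisation, $W(R,0)\to(3/4)^6e^{1/4}<0.229$. By (13), $Z$ stays bounded away from 1. ∎

## 6 Discussion

**Summary.** Bound (1) is sharp, and every random training set witnesses this. For features independent of the training set the answer is different. Let $\theta$ be small and $\log n\ll k\ll n$. Measure the worst number of errors over problems of complexity at most $k$ in units of $k/\lambda$. Write $c^*$ for its value under $A^*$ and $c_{\rm opt}$ for its value under the best algorithm. On almost all training sets, up to $o(1)$,
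$$1+\varepsilon'\le c_{\rm opt}\le1.83<1.88\le c^*\le2-\varepsilon .$$

For the first inequality, Theorem 12 may return a problem of complexity below $k$, so one more step is needed. In its proof, suppose $h$ has more than $(1+\varepsilon')k/\lambda$ ones outside $U$. These are errors, and we are done. Otherwise, use Lemma 4 to choose $(k-K(f|X))/\lambda-o(k)$ test points outside $U$ at which $h$ is zero, and set $f$ to one on them. This spends the remaining complexity on further errors.

Thus asking one training set to serve all problems has a price that no algorithm avoids, and Occam's razor pays more than it has to. We have not determined $c^*$ or $c_{\rm opt}$. The values of $\varepsilon$ and $\varepsilon'$ given by our proofs are very small, and they serve only to exclude the two natural answers.

**Assumptions.** As in [LH11], labels are deterministic and algorithms are deterministic functions that need not be computable. The hard problems depend on the training set, which is unavoidable in view of the classical bound. Theorems 5, 8 and 9 hold for every training set that is random in the stated sense, and Theorem 12 holds for every training set. Theorem 10 is proved only for almost all of them. We do not know whether it holds for every training set that is random given the features.

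## A Technical proofs

The first lemma is a variant of the standard descriptions of algorithmic statistics [GTV01, VS17]. It also holds with all complexities conditional on $X$.

**Lemma 13 (Common model).** Any two strings in $\mathcal B^n$ can be named $g,h$ in such an order that some set $G$ with $g\in G\subseteq\mathcal B^n$ satisfies
$$K(G|h)\le^+0,\qquad K(G)+\log|G|\le^+K(g).$$

*Proof.* Enumerate the halting programs of length at most $2n$, giving weight $2^{-l}$ to a program of length $l$. Let $s_p$ be the weight enumerated before $p$, and let $\Omega<1$ be the total. Let $j(p)$ be the least $j$ with $\lfloor2^js_p\rfloor<\lfloor2^j\Omega\rfloor$. It is at most the length of $p$, and at this $j$ the two integers differ by exactly one.

Take the first shortest program for each string. Let $g$ be the string whose program has the smaller value of $j(p)$, and call this value $j$. Let $G$ consist of the outputs in $\mathcal B^n$ of the programs $p$ of length $K(g)$ with $\lfloor2^js_p\rfloor=\lfloor2^j\Omega\rfloor-1$. Then $g\in G$.

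The numbers $s_p$ of these programs are at least $2^{-K(g)}$ apart and lie in a half-open interval of length $2^{-j}$. So $|G|\le2^{K(g)-j}$.

Given $j$, $K(g)$ and $\lfloor2^j\Omega\rfloor$, we find $G$ by running the enumeration until the weight reaches $2^{-j}\lfloor2^j\Omega\rfloor$. So $K(G)\le^+j$. Finally, $h$ and $O(\log n)$ bits determine its program $p$ and the number $j(p)\ge j$. These determine $\lfloor2^{j(p)}\Omega\rfloor$, and hence $G$. ∎

**Lemma 14.** There is a rational $\mu\in(0,\frac1{12}]$ with the following property. With $\alpha=\frac13-\mu$ and $v=z^{-1/2}-1$, the functions in (4) satisfy
$$\kappa(z)-1-\alpha\sigma(z)\le\big(\mu/4+\alpha\sigma(z)\big)v\quad\text{for all }z\in(0,1].$$

*Proof.* Both sides vanish at $z=1$, so let $z<1$. We have $\sigma\le1/20$ and $v\ge(1-z)/2$, and hence $\sigma/(1-\sigma)\le v/2$. By Bernoulli's inequality,
$$(1-\sigma)^{-\alpha}\le1+\frac{\alpha\sigma}{1-\sigma}\le1+\alpha\sigma+\frac{\alpha\sigma v}2 .$$
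Also $(1-\sigma)^{-\alpha}\le2$, and convexity gives $\nu^{-\mu}-1\le12\mu(\nu^{-1/12}-1)$. Therefore
$$\kappa-1-\alpha\sigma\le\Big(\frac{\alpha\sigma}2+\mu\psi(z)\Big)v,\qquad\text{where }\psi(z)=\frac{24(\nu(z)^{-1/12}-1)}{z^{-1/2}-1}.$$
As $\alpha\ge1/4$, it suffices to have $\mu\psi\le\mu/4+\sigma/8$.

The function $\psi$ is continuous on $(0,1)$ and does not depend on $\mu$. It is $O(z^{1/3})$ near 0 and $O(1-z)$ near 1. So $\psi\le1/4$ outside a compact subinterval of $(0,1)$. On that subinterval $\psi$ is bounded and $\sigma$ is bounded away from zero, so every small enough $\mu$ works. ∎
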